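\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\newtheorem{definit}{Definition}[section]
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{rmq}{Remark}
\DeclareMathOperator*{\argmin}{Argmin}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Optimal sparsity inequalities for regression problems with a sparse spectral transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Y\sim\mathcal{N}(X\beta^*,\sigma^2I_n)$, where $F(X'X)\beta^*\in\mathbb{R}^p$ has $k$ nonzero entries for a known function $F$. Under a restricted eigenvalue assumption with constant $c$ at the true support, Alquier and Hebiri obtained a quadratic error of order $\sigma^2ck\log(p/\eps)$ with probability $1-\eps$. Under the same assumption we obtain
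$$\sigma^2\left[\omega(c)\,k\log(ep/k)+\omega(ck)\log(1/\eps)\right],$$
where $\omega(t)\leq t$ is an explicit spectral quantity. In their inverse problem of smoothness $\alpha\geq0$, $\omega(t)\leq t^{\alpha/(2+\alpha)}$. Both terms, and the corresponding $\ell_1$ bound, are minimax optimal for every continuous nonincreasing $F$. Adaptation to $k$ and $c$ costs at most an iterated logarithm. These estimators search over supports. We also give a convex procedure that replaces $\log p$ by $\log(p/k)$ for every $F$, as soon as $k\leq p/\log p$.
\end{abstract}

\section{Introduction}

A high dimensional parameter is often sparse only after a change of representation. In inverse problems, for instance, it may be a smoothed version of a few spikes, with a smoothing tied to the operator through which it is observed. Alquier and Hebiri \cite{AH} extended the LASSO \cite{Tib} and the Dantzig Selector \cite{CT} to this situation. Our purpose is to find the best accuracy that their hypotheses allow.

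We observe $Y\sim\mathcal{N}(X\beta^*,\sigma^2I_n)$, where $\sigma$ is known, $X$ has $p\geq2$ columns and $\Sigma=X'X$ has unit diagonal. Let $F:\mathbb{R}_+\to\mathbb{R}_+$ be positive on $(0,\infty)$, and put $G(x)=xF(x)$ and $H(x)=x/F(x)$, with $H(0)=0$. The letters $F,G,H$ also denote the matrices $F(\Sigma),G(\Sigma),H(\Sigma)$. We write $\|u\|_H^2=u'Hu$, and $u_S$ for the restriction of $u$ to a set $S$. The letter $C$ denotes positive numerical constants. The hypothesis of \cite{AH} bears on the support $S$ of $F\beta^*$, and on no other set.

\medskip
\noindent{\bf Assumption $A(c)$:} $\|u_S\|_2^2\leq c\|u\|_H^2$ whenever $\|u_{S^c}\|_1\leq3\|u_S\|_1$.
\medskip

With $k=|S|$, two objectives are considered.

\medskip
\noindent{\bf Goal 1} - {\it Quadratic loss.} Theorem 1 of \cite{AH} bounds $(\hat\beta-\beta^*)'G(\hat\beta-\beta^*)$, with probability $1-\eps$, by $72\sigma^2ck\log(p/\eps)$ for the Generalized Dantzig Selector. The constant is $128$ for the Generalized LASSO.

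The case $F=1$ is now well understood. Model selection and aggregation reach $\sigma^2k\log(ep/k)$ on every design, and this rate is optimal \cite{BM,RWY,RT}. The LASSO has to pay for the conditioning of the design \cite{DHL,Bel,vdG}. The LASSO and SLOPE reach the logarithm $\log(ep/k)$ under conditions that control the whole norm $\|u\|_2$, uniformly over supports \cite{SC,BLT}.

For general $F$, the problem is a regression with design $H^{1/2}$ and correlated noise. The model selection bound is then multiplied by the largest eigenvalue of $F$; see \cite{CDM} for correlated noise. Assumption $A(c)$ controls neither this eigenvalue nor $\|u\|_2$ at the scale $\sqrt c\,\|u\|_H$.

\medskip
\noindent{\bf Goal 2} - {\it $\ell_1$ loss.} The argument of \cite{AH}, which follows \cite{BRT}, bounds $\|F(\hat\beta-\beta^*)\|_1$ by $C\sigma ck\sqrt{\log(p/\eps)}$. The statement there has $\sqrt c$ in place of $c$. Remark \ref{rsource} below shows that $c$ is the correct factor for those estimators.

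\medskip
We improve both bounds under Assumption $A(c)$ alone: in the dependence on $c$, in the logarithm, and in the price of confidence. Section \ref{sgeo} contains the main new ingredient. Locally, the vectors that satisfy $A(c)$ lie close to a single short polygonal line. Section \ref{sest} defines the estimators, states the upper and lower bounds and treats inverse problems. The proofs are in Section \ref{sproofs}.

\section{The geometry of Assumption $A(c)$}\label{sgeo}

Put $\gamma^*=F\beta^*$ and let $\Gamma$ be the range of the matrix $F$. Since $HF=\Sigma$,
$$Z:=X'Y=H\gamma^*+\xi,\qquad \xi\sim\mathcal{N}(0,\sigma^2\Sigma).$$
Given $\hat\gamma\in\Gamma$, take any $\hat\beta$ with $F\hat\beta=\hat\gamma$. Since $FHF=G$, the two losses above are $\|\hat\gamma-\gamma^*\|_H^2$ and $\|\hat\gamma-\gamma^*\|_1$. We work with $\gamma$ from now on.

\begin{definit}
For $1\leq k\leq p$ and $c\in(0,\infty]$, let $\M(k,c)$ be the set of $\gamma\in\Gamma$ whose support has at most $k$ elements and satisfies $A(c)$. By convention $A(\infty)$ always holds.
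\end{definit}

The assumption passes from a set to its subsets, so $\M(k,c)$ is a finite union of linear spaces.

\begin{lm}\label{lgeo}
Let $c<\infty$, let $\gamma\in\M(k,c)$ have support $S$, let $\eta\in\mathbb{R}^p$ and put $u=\eta-\gamma$.
\begin{enumerate}
\item[(a)] We have $\|\eta\|_1-\|\gamma\|_1\geq\frac12\|u\|_1-2\sqrt{ck}\,\|u\|_H$. If $\|\eta\|_1\leq\|\gamma\|_1$, then $\|u_{S^c}\|_1\leq\|u_S\|_1$ and $\|u\|_1\leq2\sqrt{ck}\,\|u\|_H$.
\item[(b)] If $\eta\in\M(k,c)$ and $\|u\|_2^2>2c\|u\|_H^2$, then $\|u\|_1\leq2\bigl|\|\eta\|_1-\|\gamma\|_1\bigr|$.
\item[(c)] For any $v\neq0$ with $\|v_{S^c}\|_1\leq\|v_S\|_1$,
$$\|u_S\|_2\leq\sqrt c\left(\|u\|_H+3\|u\|_1\frac{\|v\|_H}{\|v\|_1}\right).$$
\end{enumerate}
\end{lm}

For the difference $u$ of two points of $\M(k,c)$, the ratio $\|u\|_2^2/\|u\|_H^2$ can be of order $ck$ rather than $c$. An example appears in Section \ref{slow}. By (b), this can only happen when the $\ell_1$ norm changes at nearly maximal speed between the two points. The bad differences are thus governed by one real parameter.

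\begin{lm}\label{lcurve}
Let $c<\infty$, $\eta\in\M(k,c)$, $r>0$ and $B=\{\gamma\in\M(k,c):\|\gamma-\eta\|_H\leq r\}$. There are points $\eta_1,\dots,\eta_N\in B$, one of which is $\eta$, such that
$$\sum_{i<N}\|\eta_{i+1}-\eta_i\|_1\leq8r\sqrt{ck}\qquad\text{and}\qquad\sup_{\gamma\in B}\min_i\|\gamma-\eta_i\|_2\leq3r\sqrt c.$$
\end{lm}

The noise enters through the following function. It is akin to the moduli of continuity of regularization theory \cite{MP}.

\begin{definit}
For $t\in(0,\infty]$, let
$$\omega(t)=\max_x\,\min\{F(x),\,t,\,tx\},$$
where $x$ runs over the positive eigenvalues of $\Sigma$. For $\eps\in(0,1)$, let
$$R(k,c,\eps)=\omega(c)\,k\log(ep/k)+\omega(ck)\log(1/\eps).$$
\end{definit}

The function $\omega$ is continuous and nondecreasing, $\omega(t)\leq t$, and $\omega(t)/t$ is nonincreasing. In particular
\begin{equation}\label{eom}
\omega(ck)\leq k\,\omega(c)\leq R(k,c,\eps)\leq ck\log\frac{ep}{k\eps}.
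\end{equation}

\begin{lm}\label{lsplit}
For each $t\in(0,\infty]$ we can write $\Sigma=\Sigma_1+\Sigma_2$, with both terms positive semidefinite, $\max_j(\Sigma_1)_{jj}\leq\omega(t)/t$ and $\Sigma_2\preceq\omega(t)H$. If $\gamma\in\M(k,c)$ and $\|\eta\|_1\leq\|\gamma\|_1$, then
\begin{equation}\label{evar}
\|X(\eta-\gamma)\|_2^2\leq5\,\omega(ck)\,\|\eta-\gamma\|_H^2.
\end{equation}
\end{lm}

\section{Restricted least squares, Dantzig Selector and LASSO}\label{sest}

\subsection{Definitions}

Put $\ell(\gamma,Z)=\|\gamma\|_H^2-2\gamma'Z$. This function is bounded below, because $Z$ lies in the range of $H$. Ties among minimizers are broken in any measurable way.

\begin{definit}
The Restricted Least Squares estimator is $\hat\gamma^{R}\in\argmin_{\gamma\in\M(k,c)}\ell(\gamma,Z)$.
\end{definit}

It uses $k$ and $c$, but not $\sigma$ or $\eps$. The next two estimators, like those of \cite{AH}, use $\sigma$ and $\eps$ but neither $k$ nor $c$. They rely on Nemirovski's device \cite{Nem} of turning one Gaussian observation into independent ones by adding noise.

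Let $h$ be the largest eigenvalue of $H$. For integers $l\geq0$, put $\rho_l=2^l/h$ and $\eps_l=\eps(l+4)^{-4}$. Call $(k,c)$ \emph{$l$-admissible} if $R(k,c,\eps_l)\leq\rho_l$. For $0\leq i\leq l$, let $k_i=\min(2^i,p)$ and let $c_{i,l}\in(0,\infty]$ be the largest $c$ such that $(k_i,c)$ is $l$-admissible. Put $\M_l=\bigcup_{i\leq l}\M(k_i,c_{i,l})$.

\begin{definit}
Draw $g\sim\mathcal{N}(0,I_n)$ independent of $Y$, and put $Z^{(1)}=X'(Y+\sigma g/3)$ and $Z^{(2)}=X'(Y-3\sigma g)$. Let $(\bar\gamma,\bar l)$ minimize $\ell(\gamma,Z^{(1)})+C_0\sigma^2\rho_l$ over $l\geq0$ and $\gamma\in\M_l$, where $C_0$ is a numerical constant fixed in Section \ref{sadapt}. Put
$$\mathcal{D}=\{\gamma\in\Gamma:\|Z^{(1)}-H\gamma\|_\infty\leq s\},\qquad s^2=\tfrac{20}{9}\sigma^2\log(2p/\eps).$$
For $j\geq0$, let $\gamma_j$ minimize $\|\gamma\|_1$ over $\{\gamma\in\mathcal{D}:\|\gamma-\bar\gamma\|_H^2\leq\sigma^2\rho_j\}$ when this set is not empty, and put $v_j=\gamma_j-\bar\gamma$. The Localized Dantzig Selector $\hat\gamma^{LDS}$ is the first $\gamma_j$ such that
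\begin{equation}\label{etest}
v_j'(Z^{(2)}-H\bar\gamma)+\tau_j<\sigma^2\rho_j,\qquad\text{where }\tau_j=\sigma\|Xv_j\|_2\sqrt{20\log(1/\eps_j)}.
\end{equation}
\end{definit}

Such a $j$ exists, since $\mathcal{D}$ is not empty, the $v_j$ are bounded and $\rho_j$ grows geometrically.

\begin{definit}
Draw independent $g_1,g_2,g_3\sim\mathcal{N}(0,I_n)$, independent of $Y$, with average $\bar g$. Put $\bar\sigma=\sqrt3\sigma$ and $W^{(a)}=X'(Y+\bar\sigma(g_a-\bar g))$. For $m\in\{1,2,4,\dots\}$ with $m\leq p$, let
$$s_0^2=2\log\frac{3p}{\eps},\qquad s_m^2=1600\log\frac{12ps_0^2}{m\eps},\qquad s_*^2=32\log\frac{3s_0^2}{\eps}.$$
Let $\gamma^0$ minimize $\|\gamma\|_1$ over $\{\gamma\in\Gamma:\|W^{(1)}-H\gamma\|_\infty\leq\bar\sigma s_0\}$, and let
$$\gamma^m\in\argmin_{\gamma\in\Gamma}\left\{\ell(\gamma,W^{(2)})+2\bar\sigma s_m\|\gamma\|_1+2\bar\sigma\frac{\sqrt m}{s_0}\bigl\|(|\gamma|-|\gamma^0|)_+\bigr\|_2\right\},$$
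where absolute values and positive parts are taken entrywise. The Anchored LASSO $\hat\gamma^{AL}$ minimizes $\ell(\gamma,W^{(3)})+2\bar\sigma s_*\|\gamma\|_1$ among $\gamma^0$ and the $\gamma^m$.
\end{definit}

This takes at most $2+\log_2p$ second order cone programs of polynomial size. As in the adaptive LASSO \cite{Zou}, a first estimate shapes the penalty. Here the extra term charges only for growth beyond $|\gamma^0|$.

\subsection{Sparsity Inequalities}

\begin{thm}\label{tmain}
Let $X$ and $F$ be as in the Introduction, and assume that $F\beta^*\in\M(k,c)$. For every $\eps\in(0,1)$, with probability at least $1-\eps$,
$$\left\{\begin{array}{rl}
(\hat\beta^{R}-\beta^*)'G(\hat\beta^{R}-\beta^*)&\leq C\sigma^2R(k,c,\eps),\\[4pt]
\|F(\hat\beta^{R}-\beta^*)\|_1&\leq C\sigma\sqrt{ck\,R(k,c,\eps)}.
\end{array}\right.$$
The expectation of the first loss is at most $C\sigma^2\omega(c)k\log(ep/k)$.
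\end{thm}

By \eqref{eom}, these rates are never worse than those of \cite{AH}. The case $c=\infty$ is the classical model selection bound, so nothing new is claimed here for $F=1$. Section \ref{sinv} shows that Theorem \ref{tmain} can beat both of these bounds by a power of $c$.

Let $\bar\omega(t)=\sup_{x>0}\min\{F(x),t,tx\}$, and define $\bar R$ like $R$ with $\bar\omega$ in place of $\omega$. Then $R\leq\bar R$ for every design.

\begin{thm}\label{tlow}
Let $F$ be continuous and nonincreasing on $(0,\infty)$. Let $c\geq72F(1/2)$, $1\leq k\leq p/4$ and $\eps<1/16$. There is a symmetric positive definite $X$, with $X'X$ of unit diagonal, such that every estimator $\hat\beta$, possibly randomized, satisfies
\begin{align*}
\sup_{F\beta^*\in\M(k,c)}\mathbb{P}\left((\hat\beta-\beta^*)'G(\hat\beta-\beta^*)\geq\sigma^2\bar R(k,c,\eps)/C\right)&>\eps,\\
\sup_{F\beta^*\in\M(k,c)}\mathbb{P}\left(\|F(\hat\beta-\beta^*)\|_1\geq\sigma\sqrt{ck\,\bar R(k,c,\eps)}/C\right)&>\eps.
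\end{align*}
\end{thm}

For each such $F$, the worst case minimax rate over designs is therefore determined in $k$, $p$, $c$ and $\eps$, with constants that do not depend on $F$. We make no optimality claim for other fixed functions $F$.

\begin{thm}\label{tadapt}
Let $k=\|F\beta^*\|_0\geq1$ and assume $A(c)$. Put $D=\log(eph\,\omega(c))$ and
$$\mathcal{R}=\min\left\{36\,ck\log(2p/\eps),\ C\,R(k,c,\eps/D)\right\}.$$
Then $D\geq1$ and, with probability at least $1-\eps$,
$$(\hat\beta^{LDS}-\beta^*)'G(\hat\beta^{LDS}-\beta^*)\leq\sigma^2\mathcal{R},\qquad\|F(\hat\beta^{LDS}-\beta^*)\|_1\leq2\sigma\sqrt{ck\,\mathcal{R}}.$$
\end{thm}

Since $36\log(2p/\eps)\leq72\log(p/\eps)$, this bound is never worse than that of \cite{AH}, constants included. Adaptation adds only the term $\omega(ck)\log D$ to $R$.

The estimators of Theorems \ref{tmain} and \ref{tadapt} search over supports, and we claim no efficient algorithm for them. Already for $F=1$, a polynomial time estimator with sparse output cannot be free of $c$, under a standard complexity assumption \cite{ZWJ}. The gain in the logarithm, however, is available by convex programming.

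\begin{thm}\label{tconvex}
Let $k=\|F\beta^*\|_0\geq1$ and assume $A(c)$ with $c<\infty$. With probability at least $1-\eps$,
$$(\hat\beta^{AL}-\beta^*)'G(\hat\beta^{AL}-\beta^*)\leq C\sigma^2ck\log\frac{ep\log(ep)}{k\eps}.$$
\end{thm}

For $k\leq p/\log p$ this is $C\sigma^2ck\log(ep/(k\eps))$. No smaller order holds uniformly in $F$. Indeed, take $F(x)=(c/72)(2x)^{-q}$ in Theorem \ref{tlow}. As $q\to\infty$, $\bar\omega(c)\to c/2$ and $\bar\omega(ck)\to ck/2$.

\begin{rmq}\label{rsource}
The estimators of \cite{AH}, with their tuning $s^2=8\sigma^2\log(p/\eps)$, do not satisfy these inequalities. Take the first design of Section \ref{slow} and $k$ even. Let $\gamma^*$ have $k/2$ entries $cs/2$, $k/2$ entries $-cs/2$, and zeros elsewhere. Then $H\gamma^*=\gamma^*/c$, so $\|X'Y\|_\infty\leq s$ with probability at least $1-\eps$. On this event both estimators are $0$. Their losses are $2\sigma^2ck\log(p/\eps)$ and $\sigma ck\sqrt{2\log(p/\eps)}$.
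\end{rmq}

\begin{rmq}
The proofs in \cite{AH} use $A(c)$ only through the compatibility inequality $\|u_S\|_1^2\leq ck\|u\|_H^2$. For general $F$, this inequality cannot give $\log(p/k)$. Let $3\leq k\leq p-3$ and $\Sigma=\Sigma_0\oplus I_{p-k+1}$, where $\Sigma_0$ has off-diagonal entries $1/2$. Choose $F(1)=ck/2$, and $H=2/c$ at the eigenvalues $1/2$ and $k/2$ of $\Sigma_0$. The inequality holds for all $u$ and every $S=\{1,\dots,k-1,j\}$ with $j\geq k$. Fano's inequality over $j$ gives a quadratic risk of order at least $\sigma^2ck\log(p-k+1)$.
\end{rmq}

\subsection{Application to inverse problems}\label{sinv}

The inverse problem of \cite{AH} has $X$ symmetric, here positive definite, and $\beta^*=X^\alpha g$ with $g$ sparse. Thus $F(x)=x^{-\alpha/2}$ and $\gamma^*=g$. Let $\alpha\geq0$ and $\kappa=\alpha/(2+\alpha)$. Solving $F(x)=tx$ gives $\bar\omega(t)=\min(t,t^\kappa)$. Theorem \ref{tmain} yields
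$$(\hat\beta^R-\beta^*)'X^{2-\alpha}(\hat\beta^R-\beta^*)\leq C\sigma^2c^{\kappa}\left[k\log(ep/k)+k^{\kappa}\log(1/\eps)\right],$$
and Theorem \ref{tlow} shows that all the exponents are exact. For $\alpha=2$ the loss is $\|\hat\beta-\beta^*\|_2^2$, and the rate $ck\log(p/\eps)$ becomes $\sqrt c\,k\log(ep/k)+\sqrt{ck}\log(1/\eps)$.

The bound with $c=\infty$ does not give this when $\alpha>0$. Appending two nearly collinear columns, orthogonal to the others, preserves $A(c)$ and makes $\omega(\infty)$ arbitrarily large.

The Localized Dantzig Selector has the same rate whenever $c\leq e^p$, with a constant depending on $\alpha$. Indeed $h\leq p^{1+\alpha/2}$, so $\log D\leq C_\alpha\log(ep)\leq C'_\alpha k^{1-\kappa}\log(ep/k)$.

Other source conditions are treated in the same way. For $F(x)=\log^q(e+1/x)$ with $q>0$, the optimal factor is of order $\log^qc$ as $c\to\infty$.

\section{Proofs}\label{sproofs}

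We use $\mathbb{P}(|N|>x)\leq e^{-x^2/2}$ for a standard normal $N$. We also use Gaussian concentration \cite{Mas}: the supremum of a centered Gaussian process with variances at most $V$ exceeds its mean by more than $\sqrt{2V\log(1/\delta)}$ with probability at most $\delta$.

\subsection{Proof of Lemmas \ref{lgeo}, \ref{lcurve} and \ref{lsplit}}

\noindent{\bf Lemma \ref{lgeo}.} Call $\{u:\|u_{S^c}\|_1\leq3\|u_S\|_1\}$ the cone of $S$. The triangle inequality gives
\begin{equation}\label{etri}
\|\eta\|_1-\|\gamma\|_1\geq\|u_{S^c}\|_1-\|u_S\|_1=\|u\|_1-2\|u_S\|_1.
\end{equation}
In the cone $\|u_S\|_1\leq\sqrt{ck}\|u\|_H$, and outside it $\|u_S\|_1<\|u\|_1/4$. This proves (a).

For (b), let $T$ be the support of $\eta$. If $u$ were in the cones of both $S$ and $T$, we would have $\|u\|_2^2\leq\|u_S\|_2^2+\|u_T\|_2^2\leq2c\|u\|_H^2$. By symmetry we may thus assume that $u$ is outside the cone of $S$. Then \eqref{etri} gives $\|\eta\|_1-\|\gamma\|_1\geq\|u\|_1/2$.

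For (c), assume $u\neq0$ and rescale $v$ so that $\|v\|_1=3\|u\|_1$. Then
$$3\|(v\pm u)_S\|_1-\|(v\pm u)_{S^c}\|_1\geq3\|v_S\|_1-\|v_{S^c}\|_1-3\|u\|_1\geq\|v\|_1-3\|u\|_1=0.$$
So $A(c)$ applies to $v\pm u$, and
$$2\|u_S\|_2\leq\|(v+u)_S\|_2+\|(v-u)_S\|_2\leq2\sqrt c\,(\|u\|_H+\|v\|_H).$$

\noindent{\bf Lemma \ref{lcurve}.} Given two points of $B$, apply Lemma \ref{lgeo}(a) with $\gamma$ the one of larger $\ell_1$ norm. This shows that $B$ has $\ell_1$ diameter at most $4r\sqrt{ck}$. Take a maximal subset of $B$ that contains $\eta$ and has pairwise Euclidean distances larger than $3r\sqrt c$. It is finite, and maximality gives the covering property. Order it by increasing $\ell_1$ norm. Each $u=\eta_{i+1}-\eta_i$ satisfies $\|u\|_2^2>9cr^2>2c\|u\|_H^2$. By Lemma \ref{lgeo}(b),
$$\sum_{i<N}\|\eta_{i+1}-\eta_i\|_1\leq2\sum_{i<N}(\|\eta_{i+1}\|_1-\|\eta_i\|_1)\leq2\|\eta_N-\eta_1\|_1\leq8r\sqrt{ck}.$$

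\noindent{\bf Lemma \ref{lsplit}.} If $\omega(t)=t$, take $\Sigma_1=\Sigma$. Otherwise each positive eigenvalue $x$ satisfies $F(x)\leq\omega(t)$ or $x\leq\omega(t)/t$. Let $\Sigma_2$ be the part of the spectral decomposition of $\Sigma$ where $F(x)\leq\omega(t)$, and let $\Sigma_1$ be the rest. Since $x=F(x)H(x)$, both properties hold. They imply
$$u'\Sigma u\leq\omega(t)\left(\|u\|_1^2/t+\|u\|_H^2\right).$$
Take $t=ck$ and use Lemma \ref{lgeo}(a) to get \eqref{evar}. For $c=\infty$ the first term is zero. \qed

\subsection{Proof of Theorem \ref{tmain}}

\begin{lm}\label{lproc}
Let $\xi\sim\mathcal{N}(0,\sigma^2\Sigma)$ and fix $\eta\in\M(k,c)$. With probability at least $1-\eps$,
$$\forall\gamma\in\M(k,c),\qquad\xi'(\gamma-\eta)\leq\tfrac1{32}\|\gamma-\eta\|_H^2+C\sigma^2R(k,c,\eps).$$
\end{lm}

\begin{proof}
Take $\sigma=1$, put $L=\log(ep/k)$, and let $B$ be the ball of radius $r$ defined in Lemma \ref{lcurve}. By Lemma \ref{lsplit} with $t=c$, we may write $\xi=\xi_1+\xi_2$, where $\xi_1,\xi_2$ are centered Gaussian with covariances $\Sigma_1,\Sigma_2$.

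\medskip\noindent{\bf Step 1.} We bound the contribution of $\xi_1$, which is zero if $c=\infty$. Let $b=\omega(c)/c$ and let $U$ be the sum of the $k$ largest $\xi_{1,j}^2$. As in \cite{BLT}, Jensen's inequality gives
$$\exp\frac{\E U}{4bk}\leq\frac1k\sum_{j=1}^p\E\exp\frac{\xi_{1,j}^2}{4b}\leq\frac{\sqrt2\,p}{k},$$
so $\E U\leq4bkL$. Take the points $\eta_i$ of Lemma \ref{lcurve}. Each $\gamma-\eta_i$ has at most $2k$ nonzero entries. Hence
$$\sup_{\gamma\in B}\xi_1'(\gamma-\eta)\leq3r\sqrt c\sqrt{2U}+\sum_{i<N}|\xi_1'(\eta_{i+1}-\eta_i)|.$$
The $\eta_i$ are deterministic, and $\E|\xi_1'u|\leq\sqrt b\,\|u\|_1$ for fixed $u$. The expectation is therefore at most $(3\sqrt8+8)\,r\sqrt{\omega(c)kL}$.

\medskip\noindent{\bf Step 2.} Write $\xi_2=\sqrt{\omega(c)}H^{1/2}\zeta$, where $\zeta$ is centered Gaussian with covariance at most $I_p$. The vectors $H^{1/2}(\gamma-\eta)$, $\gamma\in B$, have Euclidean norm at most $r$. They lie in a union of $\binom pk\leq e^{kL}$ linear spaces of dimension at most $k+1$. Each of the corresponding orthogonal projectors $P$ satisfies $\E\exp(\|P\zeta\|_2^2/4)\leq2^{(k+1)/2}$. By Jensen's inequality, $\E\max_P\|P\zeta\|_2^2\leq7kL$. With Step 1,
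$$\E\sup_{\gamma\in B}\xi'(\gamma-\eta)\leq20\,r\sqrt{\omega(c)kL}.$$

\noindent{\bf Step 3.} By \eqref{evar}, applied to whichever of $\gamma,\eta$ has the larger $\ell_1$ norm, the variances of this process are at most $5\omega(ck)r^2$. So with probability at least $1-\delta$,
$$\sup_{\gamma\in B}\xi'(\gamma-\eta)\leq21\,r\sqrt{R(k,c,\delta)}.$$
Write $R=R(k,c,\eps)$, and use this with $r=2^j\sqrt R$ and $\delta=2^{-j}\eps$ for all $j\geq1$. By \eqref{eom}, $R(k,c,2^{-j}\eps)\leq(1+j)R$. Given $\gamma$, take the smallest $j\geq1$ with $\|\gamma-\eta\|_H\leq2^j\sqrt R$. Then
$$\xi'(\gamma-\eta)-\tfrac1{32}\|\gamma-\eta\|_H^2\leq\left[21\cdot2^j\sqrt{1+j}-\tfrac1{32}(4^{j-1}-1)\right]R\leq CR.\qedhere$$
\end{proof}

Put $u=\hat\gamma^R-\gamma^*$. The inequality $\ell(\hat\gamma^R,Z)\leq\ell(\gamma^*,Z)$ reads $\|u\|_H^2\leq2\xi'u$. Lemma \ref{lproc} with $\eta=\gamma^*$ gives the first bound. Both vectors are in $\M(k,c)$, so Lemma \ref{lgeo}(a) gives the second. The estimator does not depend on $\eps$. Integrating the tail and using \eqref{eom} gives the bound in expectation. \qed

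\subsection{Proof of Theorem \ref{tlow}}\label{slow}

Put $c_1=2F(1/2)$. The function $H$ is continuous and increasing, with $H(0+)=0$ and $H(1/2)=1/c_1$. For $t\geq c_1$ there is thus $x_t\leq1/2$ with $H(x_t)=1/t$. Monotonicity of $F$ gives $\bar\omega(t)=F(x_t)=tx_t$.

We construct $\Sigma$ and take $X=\Sigma^{1/2}$. If two values of $\gamma^*$ differ by an eigenvector $u$ of $\Sigma$ for the eigenvalue $x_t$, the Kullback divergence between the two laws of $Y$ is
\begin{equation}\label{ekl}
\frac{\|XF^{-1}u\|_2^2}{2\sigma^2}=\frac{\|u\|_H^2}{2\sigma^2\bar\omega(t)}.
\end{equation}
We use the standard reduction to testing \cite[Chapter 2]{Tsy}. Suppose that $M$ parameters are at mutual distances at least $2d$, with divergences at most $K$. Then any estimator is at distance at least $d$ from the truth, for one of them, with probability at least $1-(K+\log2)/\log M$. For $M=2$ this probability is at least $e^{-K}/4$. It suffices to treat each term of $\bar R$ separately, and to choose the design that corresponds to the larger one.

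\medskip\noindent{\bf First term.} Let $\Sigma=x_cI_p+(1-x_c)\mathbf{1}\mathbf{1}'$. Then $H\succeq I_p/c$, so every support satisfies $A(c)$. Since $p\geq4k$, there are $M$ subsets of size $k$ whose pairwise symmetric differences have at least $k/2$ elements, with $\log M\geq0.233\,k\log(p/k)$ \cite[Lemma 4.10]{Mas}. We may assume $M\geq4$, because four disjoint subsets exist.

Take the vectors $\tau\mathbf{1}_S$ for these subsets, with $\tau^2=\sigma^2c\,\bar\omega(c)\log M/(4k)$. Their differences $u$ are orthogonal to $\mathbf{1}$, so \eqref{ekl} applies with $t=c$ and gives $K\leq(\log M)/4$. The error probability is at least $1/4$, and the separations are
$$\|u\|_H^2\geq\sigma^2\bar\omega(c)(\log M)/8,\qquad\|u\|_1^2\geq\sigma^2ck\,\bar\omega(c)(\log M)/16.$$

\noindent{\bf Second term.} Let first $k\geq2$. Put $t=ck/72\geq c_1$, $x=x_t$ and $a=\sqrt k/6$. Let $S=\{1,\dots,k\}$, let $f=\mathbf{1}_S/\sqrt k$, and let $\mathbf{e}$ be the $(k+1)$-th basis vector. Let $P$ project onto the vectors supported by $S$ and orthogonal to $f$. Put
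$$v=\frac{f-a\mathbf{e}}{\sqrt{1+a^2}},\quad w=\frac{af+\mathbf{e}}{\sqrt{1+a^2}},\quad\lambda=1+(1-x)a^2,\quad\nu=\frac{k-x-(1-x)a^2}{k-1}.$$
Let $\Sigma$ be $xvv'+\lambda ww'+\nu P$ on the first $k+1$ coordinates, and the identity on the others. The first block has trace $k+1$, its last diagonal entry is $1$, and its other diagonal entries are equal. So $\Sigma$ has unit diagonal. Moreover $\lambda\geq(1+a^2)/2$ and $\nu\geq1/2$, whence $H(\lambda)\geq(1+a^2)/c_1$ and $H(\nu)\geq1/c_1$.

For $u\in\mathbb{R}^p$, put $y=f'u$ and $z=ay+u_{k+1}$. Then
$$\|u\|_H^2\geq\frac{(v'u)^2}{t}+\frac{z^2+\|Pu\|_2^2}{c_1}.$$
From $y=v'u/\sqrt{1+a^2}+az/(1+a^2)$ we get $y^2\leq(c/t)(v'u)^2+z^2/2$. Hence $\|u_S\|_2^2=y^2+\|Pu\|_2^2\leq c\|u\|_H^2$, and $S$ satisfies $A(c)$. If $u$ is in the cone of $\{k+1\}$, then $|ay|\leq\|u_S\|_1/6\leq|u_{k+1}|/2$. Hence $u_{k+1}^2\leq4z^2\leq c\|u\|_H^2$, and $\{k+1\}$ satisfies $A(c)$ too.

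Thus $\tau f$ and $\tau a\mathbf{e}$ both belong to $\M(k,c)$, and their difference $u$ is an eigenvector for $x_t$. For $k=1$, the same holds with $t=c$ for $\tau\mathbf{1}_{\{1\}}$ and $\tau\mathbf{1}_{\{2\}}$ in the first design.

In both cases, choose $\tau$ so that $\|u\|_H^2=\sigma^2\bar\omega(t)\log(1/\eps)$. By \eqref{ekl}, the error probability is at least $\sqrt\eps/4>\eps$. Finally $\bar\omega(t)\geq\bar\omega(ck)/72$, and $\|u\|_1^2\geq\|u\|_2^2=t\|u\|_H^2\geq ck\|u\|_H^2/72$. \qed

\subsection{Proof of Theorem \ref{tadapt}}\label{sadapt}

Take $\sigma=1$. The vectors $\xi^{(a)}=Z^{(a)}-H\gamma^*$ are independent and Gaussian, with covariances $\frac{10}9\Sigma$ and $10\Sigma$. We have $\sum_l(l+1)\eps_l\leq\eps/18$ and $\log(1/\eps_{l+1})\leq\frac32\log(1/\eps_l)$. So an $l$-admissible pair $(\tilde k,\tilde c)$ satisfies
\begin{equation}\label{eadm}
\omega(\tilde c\tilde k)\log(1/\eps_j)\leq(3/4)^{j-l}\rho_j\qquad\text{for all }j\geq l.
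\end{equation}

\noindent{\bf Step 1: the level of $\gamma^*$.} Applying $A(c)$ to a basis vector indexed by $S$ gives $c\geq1/h$. The largest eigenvalue $x$ of $\Sigma$ satisfies $x\geq1$ and $F(x)=x/H(x)\geq1/h$. Hence $\omega(c)\geq1/h$ and $D\geq1$.

Let $i^*$ be the smallest $i$ with $2^i\geq k$, and $l^*$ the smallest $l$ for which $(k_{i^*},c)$ is $l$-admissible. Since $R(k_{i^*},c,\eps_l)>k/h$, we have $2^{l^*}>k$. Thus $l^*\geq\max(i^*,1)$ and $\gamma^*\in\M_{l^*}$. Minimality of $l^*$ and $k_{i^*}\leq2k$ give
$$\rho_{l^*}\leq4R(k,c,\eps_{l^*})\leq4\,\omega(c)\,p/\eps_{l^*}.$$
The outer inequality yields $l^*+4\leq C(D+\log(1/\eps))\leq CD/\eps$. Insert this in the first inequality and use \eqref{eom}:
\begin{equation}\label{elevel}
\rho_{l^*}\leq CR(k,c,\eps/D).
\end{equation}

\noindent{\bf Step 2: the preliminary estimator.} This step follows the model selection argument of \cite{BM}. Fix $i\leq l$ and let $\eta$ be a point of $\M(k_i,c_{i,l})$ closest to $\gamma^*$ for $\|\cdot\|_H$. Every $\gamma$ in this class satisfies $\|\gamma-\eta\|_H\leq2\|\gamma-\gamma^*\|_H$. By Lemma \ref{lproc}, with probability at least $1-\eps_l$, for all such $\gamma$,
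$$(\gamma-\eta)'\xi^{(1)}\leq\tfrac18\|\gamma-\gamma^*\|_H^2+C\rho_l.$$
Let $w=\max\{\omega(c_{i,l}k_i),\omega(ck)\}$. By \eqref{evar}, $\|X(\eta-\gamma^*)\|_2^2\leq5w\|\eta-\gamma^*\|_H^2$. By \eqref{eadm}, $w\log(1/\eps_l)\leq\rho_l+\rho_{l^*}$. So with probability at least $1-\eps_l$,
$$(\eta-\gamma^*)'\xi^{(1)}\leq\tfrac18\|\eta-\gamma^*\|_H^2+C(\rho_l+\rho_{l^*}).$$
Take a union bound over $(i,l)$. For a numerical $C_1$, with probability at least $1-\eps/9$,
$$\forall l,\ \forall\gamma\in\M_l,\qquad2(\gamma-\gamma^*)'\xi^{(1)}\leq\tfrac12\|\gamma-\gamma^*\|_H^2+C_1(\rho_l+\rho_{l^*}).$$
Fix $C_0=2C_1$. Comparing $(\bar\gamma,\bar l)$ with $(\gamma^*,l^*)$ gives $\frac12\|\bar\gamma-\gamma^*\|_H^2+C_1\rho_{\bar l}\leq3C_1\rho_{l^*}$. Therefore
\begin{equation}\label{epilot}
\|\bar\gamma-\gamma^*\|_H^2\leq6C_1\rho_{l^*},\qquad\bar l\leq l^*+1.
\end{equation}

\noindent{\bf Step 3: what the test certifies.} With probability at least $1-\eps/2$, $\gamma^*\in\mathcal{D}$. The $v_j$ depend only on $Z^{(1)}$, so with probability at least $1-\eps/18$, $|v_j'\xi^{(2)}|\leq\tau_j$ for all $j$. We work on these two events and that of Step 2.

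If \eqref{etest} holds, then $v_j'H(\gamma^*-\bar\gamma)<\rho_j$. We claim that $\gamma_j+\theta(\gamma^*-\gamma_j)$ is feasible for the program defining $\gamma_j$ when $\theta>0$ is small. It lies in $\mathcal{D}$ by convexity. The other constraint is clear if $\|v_j\|_H^2<\rho_j$. If $\|v_j\|_H^2=\rho_j$, the squared distance to $\bar\gamma$ has derivative $2[v_j'H(\gamma^*-\bar\gamma)-\rho_j]<0$ at $\theta=0$. This proves the claim.

By optimality of $\gamma_j$ and convexity of the norm, $\|\gamma_j\|_1\leq\|\gamma^*\|_1$. So $u=\hat\gamma^{LDS}-\gamma^*$ satisfies, for $c<\infty$,
$$\|u\|_1\leq2\sqrt{ck}\,\|u\|_H,\qquad\|u\|_H^2\leq\|Hu\|_\infty\|u\|_1\leq2s\|u\|_1.$$
Thus $\|u\|_H^2\leq16s^2ck\leq36ck\log(2p/\eps)$.

\medskip\noindent{\bf Step 4: the test is passed early.} Let $j=l^*+d$, for a large numerical integer $d$. By \eqref{epilot}, $\|\bar\gamma-\gamma^*\|_H\leq\sqrt{\rho_j}/4$. So $\gamma^*$ is feasible and $\|\gamma_j\|_1\leq\|\gamma^*\|_1$. Apply \eqref{evar} to $\gamma_j-\gamma^*$ and to $\bar\gamma-\gamma^*$, and then use \eqref{eadm} and $\bar l\leq l^*+1$. We get
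$$\tau_j\leq10\,(3/4)^{(d-1)/2}\sqrt{\rho_j}\left(\|\gamma_j-\gamma^*\|_H+\|\bar\gamma-\gamma^*\|_H\right)\leq15\,(3/4)^{(d-1)/2}\rho_j\leq\rho_j/4.$$
The left side of \eqref{etest} is then at most $\|v_j\|_H\|\gamma^*-\bar\gamma\|_H+2\tau_j\leq3\rho_j/4$. The procedure stops at or before $j$, so $\|u\|_H\leq2\sqrt{\rho_{l^*+d}}$. Together with \eqref{elevel} and Step 3, this gives both bounds. \qed

\subsection{Proof of Theorem \ref{tconvex}}

Take $\bar\sigma=1$. The vectors $\xi^{(a)}=W^{(a)}-H\gamma^*$ are independent $\mathcal{N}(0,\Sigma)$. Let $m$ be the power of two with $k/2<m\leq k$. Put $s=s_m\geq40$ and $\mu=\sqrt m/s_0$. Call a candidate $\gamma$ \emph{good} if $\|\gamma-\gamma^*\|_H^2+s\|\gamma-\gamma^*\|_1\leq Cs^2ck$. We first show that $\gamma^0$ or $\gamma^m$ is good.

\medskip\noindent{\bf Step 1.} With probability at least $1-\eps/3$, $\|\xi^{(1)}\|_\infty\leq s_0$. Then $\|\gamma^0\|_1\leq\|\gamma^*\|_1$. So $v=\gamma^0-\gamma^*$ satisfies $\|v_{S^c}\|_1\leq\|v_S\|_1$ and $\|v\|_H^2\leq2s_0\|v\|_1\leq4s_0\sqrt{ck}\|v\|_H$. Hence
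$$\|v\|_1\leq8s_0ck,\qquad\mu\|v_S\|_2\leq4ck.$$
If $\|v\|_1\leq ck/s_0$, then $\|v\|_H^2\leq2ck$ and $\gamma^0$ is good. Otherwise $\|v\|_H^2/\|v\|_1^2\leq2s_0^2/(ck)$, and Lemma \ref{lgeo}(c) gives
\begin{equation}\label{eext}
\forall u\in\mathbb{R}^p,\qquad\mu\|u_S\|_2\leq\sqrt{ck}\,\|u\|_H+5\|u\|_1.
\end{equation}
In other words, a poor first estimate forces the assumption to extend beyond the cone.

\medskip\noindent{\bf Step 2.} Assume \eqref{eext}, and let $q_j=(|\xi^{(2)}_j|-s/4)_+$. Both $\E q_j$ and $\E q_j^2$ are at most $2e^{-s^2/32}\leq m\eps/(6ps_0^2)$, and $q$ is independent of $v$. By Markov's inequality, with conditional probability at least $1-\eps/3$,
$$\|q\|_2\leq\mu,\qquad\sum_jq_j|v_j|\leq\|v\|_1/s_0\leq8ck.$$
Let $u=\gamma^m-\gamma^*$ and $J(\gamma)=\|(|\gamma|-|\gamma^0|)_+\|_2$. The function $J$ is convex and $J(\gamma^*)\leq\|v_S\|_2$. The first order condition for $\gamma^m$ gives
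$$\|u\|_H^2\leq u'\xi^{(2)}+s(\|\gamma^*\|_1-\|\gamma^m\|_1)+4ck-\mu J(\gamma^m).$$
For $j\notin S$ we have $|u_j|\leq|v_j|+(|\gamma_j^m|-|\gamma_j^0|)_+$. Therefore
$$u'\xi^{(2)}\leq\frac s4\|u\|_1+\sum_jq_j|u_j|\leq\frac s4\|u\|_1+\mu\|u_S\|_2+8ck+\mu J(\gamma^m).$$
Combine the last two displays with \eqref{eext}, Lemma \ref{lgeo}(a) and $s\geq40$:
$$\|u\|_H^2+\frac s8\|u\|_1\leq3s\sqrt{ck}\,\|u\|_H+12ck.$$
So $\gamma^m$ is good.

\medskip\noindent{\bf Step 3.} There are at most $2+\log_2p\leq s_0^2$ candidates, all independent of $\xi^{(3)}$, and $u'\Sigma u\leq\|u\|_1^2$ for every $u$. With probability at least $1-\eps/3$, the error $u$ of every candidate thus satisfies $|u'\xi^{(3)}|\leq s_*\|u\|_1/4$. Let $Q$ be the final criterion. By Lemma \ref{lgeo}(a), every candidate satisfies
$$\|u\|_H^2-4s_*\sqrt{ck}\,\|u\|_H\leq Q(\gamma^*+u)-Q(\gamma^*)\leq\|u\|_H^2+\tfrac52s_*\|u\|_1.$$
Apply the left inequality to $\hat\gamma^{AL}$ and the right one to a good candidate. As $s_*\leq s$, we obtain $\|\hat\gamma^{AL}-\gamma^*\|_H^2\leq Cs^2ck$. Finally $m>k/2$ and $s_0^2\leq C\log(ep)/\eps$, so $s^2\leq C\log(ep\log(ep)/(k\eps))$. \qed

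\end{document}
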